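\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\sn}[1]{\lVert #1\rVert_{N}}
\renewcommand{\Re}{\operatorname{Re}}
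\renewcommand{\thesection}{\Roman{section}}
\allowdisplaybreaks

\title{\bf On the Tight Communication Complexity of\\ Gradient Tracking with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize an average of $L$-smooth non-convex costs with LU-GT, the gradient tracking method of Nguyen, Alghunaim, Yuan and Uribe that communicates once every $T$ iterations. Existing analyses of this method need $O((1-\lambda)^{-2}\varepsilon^{-1})$ communication rounds to reach squared gradient norm $\varepsilon$, where $\lambda$ is the mixing rate, and they show no gain from local updates. We prove that the worst-case number of rounds under the best constant step size is, up to absolute constants and the initial error,
\[
\frac1\varepsilon\cdot\max_{i\ge2}\frac{|1-\lambda_i|}{(1-|\lambda_i|)^2}\cdot
\frac{1}{\min\big\{T,\ \max\{1,\ln\frac{1}{\lambda+\delta/L}\}\big\}} .
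\]
Here the $\lambda_i$ are the eigenvalues of the mixing matrix and $\delta\le 2L$ measures the dissimilarity of the local curvatures. The upper and lower bounds match for each symmetric, or more generally normal, mixing matrix, each $T$ and each $\delta>0$. When the eigenvalues are real and bounded away from $-1$, the dependence on the inverse spectral gap is linear rather than quadratic. Local updates do save communication on non-convex problems, and the largest possible saving is logarithmic.
\end{abstract}

\section{Introduction}\label{sec:intro}

When data are spread over many machines, exchanging a model often costs much more than computing a gradient. This motivates methods that communicate rarely. We study one such method for the multi-agent problem
\begin{equation}\label{eq:problem}
\mathop{\text{minimize}}_{x\in\real^m}\quad f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
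in which only agent $i$ knows the smooth, possibly non-convex cost $f_i$. Agents average with their neighbors through a matrix $W$ with eigenvalues $1=\lambda_1,\lambda_2,\dots,\lambda_n$ and mixing rate $\lambda=\max_{i\ge2}|\lambda_i|$.

Gradient tracking (GT) \cite{xu,next,diging} solves \eqref{eq:problem} with a constant step size even when the costs are heterogeneous. Its dependence on $W$ has been studied closely when agents communicate at every iteration. A unified non-convex analysis is given in \cite{unified}. The analysis of \cite{koloskova} distinguishes the two ends of the spectrum and is linear in $(1-\lambda)^{-1}$, up to logarithms, if no eigenvalue is near $-1$. For strongly convex costs, exact worst-case rates are derived in \cite{tian}, and an eigenvalue-by-eigenvalue analysis is given in \cite{spectral}. The ratios $|1-\lambda_i|/(1-|\lambda_i|)$ and the quantity $\min\{1-\lambda_2,(1+\lambda_n)^2\}$ already occur in the step-size analysis of \cite{spectral}.

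Local updates are best understood when a server is available. SCAFFOLD \cite{scaffold} and FedLin \cite{fedlin} correct the drift they cause, and Scaffnew \cite{proxskip} uses them to accelerate communication for strongly convex costs. For non-convex costs with similar Hessians, savings have been proved under weak convexity \cite{luo}, with proximal regularization \cite{jiang}, or by letting a single client take the local steps \cite{tovmasyan}.

For networks, Nguyen, Alghunaim, Yuan and Uribe \cite{lugt} analyzed locally updated GT (LU-GT). On sparse graphs their theorem gives $O((1-\lambda)^{-2}\varepsilon^{-1})$ rounds. The bounds for periodical GT and $K$-GT in \cite{kgt} have the same order with exact gradients, and we know of no better non-convex bound for LU-GT. Other algorithms attain the factor $(1-\lambda)^{-1}$ \cite{led} and, with accelerated gossip, $(1-\lambda)^{-1/2}$ \cite{lu,lmt}. The closest result on the benefit of local steps is due to Wu, Li and Sun \cite{wu}. For $\mu$-strongly convex $f$ and curvature dissimilarity $\delta$, they bound the rounds of LU-GT with period $T$ by
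\[
\tilde O\Big(\frac{L}{\mu T}+\frac{\delta+\mu}{\mu(1-\lambda)}+\frac{\lambda(L+\delta)}{\mu(1-\lambda)^2}\Big),
\]
and they extend this to weakly convex costs with the Polyak--\L{}ojasiewicz property. Wang and Wang \cite{wang} solve performance estimation problems for strongly convex costs and find gains that shrink on sparser graphs. For non-convex costs, three questions raised in \cite{lugt} remain: when local updates lower the communication cost, how many of them are useful, and how this depends on the topology.

We answer these questions for the unmodified algorithm. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{lugt} and for every $T$, we replace $(1-\lambda)^{-2}$ by $(1-\lambda_2)^{-1}+(1+\lambda_n)^{-2}$, with no logarithmic loss. On a ring this lowers the bound from $n^4/\varepsilon$ to $n^2/\varepsilon$.
\item When $\lambda+\delta/L$ is small, we show that local updates divide the number of rounds by a factor of order $\min\{T,\ln\frac1{\lambda+\delta/L}\}$. No form of convexity is assumed.
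\item We prove a matching lower bound for each mixing matrix, each $T$ and each $\delta>0$. If the step size exceeds ours by an absolute factor, there is a three-dimensional problem on which the gradient at the average iterate stays bounded away from zero.
\end{itemize}

Section~\ref{sec:main} states the setting and the results. Section~\ref{sec:prelim} rewrites the algorithm in terms of rounds. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:examples} evaluates them on standard graphs.

\section{Assumptions, Algorithm and Main Result}\label{sec:main}

Let $n\ge2$. For a stacked vector $\x=\mathrm{col}\{x_1,\dots,x_n\}$ we write $[\x]_i=x_i$ and
\[
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad \hat\x=\x-\one\otimes\bar x,\qquad
\nm{\x}^2=\frac1n\sum_{i=1}^n\nm{x_i}^2,\qquad \nabla\f(\x)=\mathrm{col}\{\nabla f_i(x_i)\}.
\]
The norm of a stacked vector is normalized, so that $\nm{\x}^2=\nm{\bar x}^2+\nm{\hat\x}^2$. We set $\W=W\otimes I_m$.

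\begin{algorithm}[h]
\caption{LU-GT \cite{lugt}}\label{alg}
\begin{algorithmic}[1]
\State Input: $\x^0=\one\otimes x^0$, $\y^0=\nabla\f(\x^0)$, step size $\gamma>0$, integer period $T\ge1$
\For{$k=0,1,2,\dots$}
\State $\W_k=\W$ if $T$ divides $k$, and $\W_k=\mathbf I$ otherwise
\State $\x^{k+1}=\W_k(\x^k-\gamma\y^k)$
\State $\y^{k+1}=\W_k(\y^k+\nabla\f(\x^{k+1})-\nabla\f(\x^k))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
In \cite{lugt} the period is called $T_{\rm o}$ and there are two step sizes $\eta,\alpha$. Dividing their tracking variable by $\alpha$ gives Algorithm~\ref{alg} with $\gamma=\eta\alpha$. The first $RT$ iterations contain $R$ communication rounds.
\end{rem}

\begin{assumption}[Mixing matrix]\label{as:W}
$W$ is doubly stochastic and normal, and $\lambda<1$.
\end{assumption}

Symmetric matrices are normal, and so are the circulant matrices used on directed graphs. Assumption~\ref{as:W} gives $\nm{W}=1$ and $\nm{W-\frac1n\one\one\tran}=\lambda$.

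\begin{assumption}[Smoothness]\label{as:f}
The function $f$ is bounded below. Each $\nabla f_i$ is $L$-Lipschitz and each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $0<\delta\le2L$.
\end{assumption}

The value $\delta=2L$ is always admissible, so this covers every problem in \cite{lugt}. Our results involve the parameters
\begin{equation}\label{eq:param}
\kappa=\max_{i\ge2}\frac{|1-\lambda_i|}{(1-|\lambda_i|)^2},\qquad
\rho=\lambda+\frac\delta L,\qquad
\Lambda=\max\Big\{1,\ln\frac1\rho\Big\},\qquad S=\min\{T,\Lambda\},
\end{equation}
and the normalized step per round $\beta=\gamma LT$. The initial error is measured by
\[
\Delta=f(x^0)-\inf f,\qquad \zeta=\nm{\hat\y^0}^2=\frac1n\sum_{i=1}^n\nm{\nabla f_i(x^0)-\nabla f(x^0)}^2,\qquad \cB=L\Delta+\zeta .
\]
The error at iteration $k$ is
\[
E^k=\nm{\nabla f(\bar x^k)}^2+\Big\lVert\frac1n\sum_{i=1}^n\nabla f_i(x_i^k)\Big\rVert^2+L^2\nm{\hat\x^k}^2 .
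\]
This is the criterion of \cite{lugt} with the consensus error added.

\begin{theorem}[Convergence of LU-GT]\label{thm:upper}
Under Assumptions~\ref{as:W} and \ref{as:f}, the following hold for all $K\ge1$.
\begin{itemize}
\item[(a)] If $\beta\le 1/(10\kappa)$, then
\[
\frac1K\sum_{k=0}^{K-1}E^k\le\frac{4\Delta}{\gamma K}+\frac{225\,\lambda^2\beta^2T\zeta}{(1-\lambda)^3K}\le\frac{4\cB}{\gamma LK}.
\]
\item[(b)] If $1\le\beta\le\min\{T,\frac14\ln\frac1\rho\}$, then
\[
\frac1K\sum_{k=0}^{K-1}E^k\le\frac{132\,\cB}{\gamma LK}.
\]
\end{itemize}
In particular, choose $\beta=\min\{T,\Lambda/4\}$ if $\Lambda\ge4$, and $\beta=1/(10\kappa)$ otherwise. After $R$ rounds,
\begin{equation}\label{eq:tuned}
\frac1{RT}\sum_{k=0}^{RT-1}E^k\le\frac{528\,\kappa\,\cB}{S\,R}.
\end{equation}
\end{theorem}

The tuned value of $\beta$ has order $S/\kappa$. It cannot be increased by more than an absolute factor.

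\begin{theorem}[Non-convergence of LU-GT]\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $W$ satisfying Assumption~\ref{as:W}, $T\ge1$, $L>0$ and $\delta\in(0,2L]$. There is $c=c(W,T,L,\delta)>0$ such that, for every step size with $\beta\ge CS/\kappa$, some problem in $\real^3$ satisfying Assumption~\ref{as:f} has
\[
\nm{\nabla f(\bar x^k)}^2\ge c\,\cB>0\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{corollary}[Communication complexity]\label{cor}
Fix $W,T,L,\delta$ as above and $B>0$. Let $R^\star(\varepsilon)$ be the least $R$ for which some step size guarantees $\min_{k<RT}\nm{\nabla f(\bar x^k)}^2\le\varepsilon$ on every problem that satisfies Assumption~\ref{as:f} and $\cB\le B$. For $0<\varepsilon<\min\{c,\frac12\}B$,
\[
\frac1{4C}\cdot\frac{\kappa B}{S\varepsilon}\ \le\ R^\star(\varepsilon)\ \le\ \Big\lceil528\cdot\frac{\kappa B}{S\varepsilon}\Big\rceil .
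\]
\end{corollary}

\begin{rem}
For symmetric $W$ with $\lambda_2\ge\dots\ge\lambda_n$, we have $\kappa=\Theta\big((1-\lambda_2)^{-1}+(1+\lambda_n)^{-2}\big)$. If $W$ is also positive semidefinite, then $\kappa=(1-\lambda)^{-1}$ and Theorem~\ref{thm:upper}(a) allows $\beta=(1-\lambda)/10$. The conditions of \cite[Theorem~1]{lugt} force $\beta=O((1-\lambda)^2)$.
\end{rem}

\begin{rem}
By Corollary~\ref{cor}, period $T$ saves a factor $\Theta(S)$ over period $1$ when both are optimally tuned. The saving exceeds a constant only if $\lambda$ and $\delta/L$ are both small, and $T=\lceil\Lambda\rceil$ already attains its order. The lower bound concerns Algorithm~\ref{alg} with a constant step size, which may depend on $\varepsilon$. It does not apply to the accelerated or regularized methods cited in Section~\ref{sec:intro}.
\end{rem}

\section{Preliminaries}\label{sec:prelim}

This section collects the identities used in the proofs and explains where $\kappa$ and $\Lambda$ come from.

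\medskip\noindent\textbf{Consensus and Optimality:}
Averaging the updates gives, by induction,
\begin{equation}\label{eq:avg}
\bar y^k=\frac1n\sum_{i=1}^n\nabla f_i(x_i^k),\qquad \bar x^{k+1}=\bar x^k-\gamma\bar y^k,\qquad
\nm{\bar y^k-\nabla f(\bar x^k)}\le L\nm{\hat\x^k}.
\end{equation}
Smoothness of $f$ and the identity $-2\langle a,b\rangle=\nm{a-b}^2-\nm a^2-\nm b^2$ then give the usual descent inequality
\begin{equation}\label{eq:descent}
f(\bar x^{k+1})\le f(\bar x^k)-\frac\gamma2\nm{\nabla f(\bar x^k)}^2-\frac{\gamma(1-\gamma L)}2\nm{\bar y^k}^2+\frac{\gamma L^2}2\nm{\hat\x^k}^2 .
\end{equation}
We also use the standard bound $\nm{\nabla f(x^0)}^2\le2L\Delta$.

\medskip\noindent\textbf{Transformation of Algorithm~\ref{alg}:}
Subscripts on stacked vectors and their averages count rounds. Let $\x_r=\x^{rT+1}$ and $\y_r=\y^{rT+1}$ be the states just after a communication. Then
\begin{equation}\label{eq:init}
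\x_0=\W(\x^0-\gamma\y^0),\qquad \y_0=\W\nabla\f(\x_0).
\end{equation}
Starting from $\x_{r,0}=\x_r$, one round reads
\begin{equation}\label{eq:round}
\begin{aligned}
\y_{r,t}&=\y_r+\nabla\f(\x_{r,t})-\nabla\f(\x_r),&\qquad \x_{r,t+1}&=\x_{r,t}-\gamma\y_{r,t}\quad(0\le t<T),\\
\x_{r+1}&=\W\x_{r,T},& \y_{r+1}&=\W\big(\y_r+\nabla\f(\x_{r+1})-\nabla\f(\x_r)\big).
\end{aligned}
\end{equation}
For $0\le t<T$, the pair $(\x_{r,t},\y_{r,t})$ is the state at iteration $rT+1+t$.

Following \cite{unified}, we center the local gradients at the average iterate. With $\bar x_{-1}=x^0$, define
\[
\bq_r=\nabla\f(\x_r)-\nabla\f(\one\otimes\bar x_r),\quad
\bu_r=\nabla\f(\one\otimes\bar x_r)-\nabla\f(\one\otimes\bar x_{r-1}),\quad
\be_r=\frac1T\sum_{t<T}(\y_{r,t}-\y_r).
\]
For $r\ge1$, equation \eqref{eq:round} gives
\begin{align*}
\hat\y_r-\hat\bq_r&=\W(\hat\y_{r-1}-\hat\bq_{r-1})+\W\hat\bu_r-(\mathbf I-\W)\hat\bq_r,\\
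\hat\x_r&=\W\hat\x_{r-1}-\gamma T\,\W(\hat\y_{r-1}+\hat\be_{r-1}).
\end{align*}
For $r=0$, equation \eqref{eq:init} gives $\hat\y_0-\hat\bq_0=\W\hat\y^0+\W\hat\bu_0-(\mathbf I-\W)\hat\bq_0$ and $\hat\x_0=-\gamma\W\hat\y^0$.

Fix $N\ge0$. For a sequence $a=(a_0,\dots,a_N)$, let $\sn a^2=\sum_{r=0}^N\nm{a_r}^2$. On sequences of stacked vectors with zero average, define the commuting operators
\[
(\cW a)_r=\W a_r,\qquad (\cA a)_0=0,\quad(\cA a)_r=\W a_{r-1},\qquad \cR=(I-\cA)^{-1}=\sum_{l=0}^N\cA^l .
\]
With $\iota=(\W\hat\y^0,0,\dots,0)$, the recursions above become identities between sequences:
\begin{align}
\hat\y&=\hat\bq-\cR(I-\cW)\hat\bq+\cR\cW\hat\bu+\cR\iota,\label{eq:opy}\\
L\hat\x&=-\beta\cA\cR(\hat\y+\hat\be)-\gamma L\,\cR\iota.\label{eq:opx}
\end{align}
Each factor $\cR$ may cost $(1-\lambda)^{-1}$. However, when $\cR^2$ acts on $\hat\bq$ it is accompanied by $I-\cW$, which produces $\kappa$. The inputs $\hat\bu$ and $\hat\be$ each carry an additional factor $\beta$.

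For $\beta\ge1$ we argue differently and compare the agents with centralized gradient descent. Their discrepancy is generated at relative size about $\rho$, and negative curvature can amplify it by $e^\beta$ within a round. This produces $\Lambda$.

\section{Analysis on Convergence of Algorithm~\ref{alg}}\label{sec:upper}

Assumptions~\ref{as:W} and \ref{as:f} are in force throughout this section. Lemmas~\ref{lem:gain} and \ref{lem:drift} bound the effects of mixing and of the local steps. Lemma~\ref{lem:cons} combines them by a small-gain argument, a technique applied to GT in \cite{diging}. Lemma~\ref{lem:compare} treats long rounds. We write $\tau=(1-\lambda)^{-1}$.

\begin{lemma}\label{lem:gain}
We have $1\le\tau\le\kappa$, $\nm\cA\le1$, $\nm\cW\le1$, and
\[
\nm\cR\le\tau,\qquad\nm{\cR(I-\cW)}\le\kappa,\qquad\nm{\cR^2(I-\cW)}\le\kappa,\qquad\sn{\cR\iota}\le\lambda\sqrt{\tau\zeta}.
\]
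\end{lemma}
\begin{proof}
The inequality $|1-\lambda_i|\ge1-|\lambda_i|$ gives $\tau\le\kappa$. Diagonalize $W$ in an orthonormal basis of $\mathbb C^n$. On the component belonging to $\lambda_i$, $i\ge2$, the operator $\cW$ is multiplication by $\lambda_i$ and $\cA$ is $\lambda_i$ times a shift. Hence $\cR$ has norm at most $(1-|\lambda_i|)^{-1}$ there. The operator bounds follow because the components are orthogonal. Finally, $\sn{\cR\iota}^2\le\sum_{r\ge0}\lambda^{2r+2}\zeta\le\lambda^2\tau\zeta$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $p_r=(e^\beta-1)\nm{\y_r}$. For $0\le t<T$,
\[
\nm{\y_{r,t}-\y_r}\le L\nm{\x_{r,t}-\x_r}\le p_r,\qquad\text{and hence}\qquad\nm{\be_r}\le p_r .
\]
\end{lemma}
\begin{proof}
The first inequality is smoothness. It shows that $d_t=L\nm{\x_{r,t}-\x_r}$ satisfies $d_{t+1}\le d_t+\gamma L(\nm{\y_r}+d_t)$. Since $d_0=0$, we get $d_t+\nm{\y_r}\le(1+\gamma L)^t\nm{\y_r}\le e^\beta\nm{\y_r}$.
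\end{proof}

\begin{lemma}[Consensus Inequality]\label{lem:cons}
Let $\beta\le1/(10\kappa)$, and define
\[
G^2=\frac1T\sum_{k=0}^{(N+1)T}\nm{\bar y^k}^2,\qquad V^2=\frac{L^2}T\sum_{k=0}^{(N+1)T}\nm{\hat\x^k}^2,\qquad Z=\beta\lambda\tau^{3/2}\sqrt\zeta .
\]
Then $V\le G/4+6Z$.
\end{lemma}
\begin{proof}
Put $X=L\sn{\hat\x}$ and $P=\sn p$. Smoothness gives $\sn{\hat\bq}\le X$. Lemma~\ref{lem:drift} gives $\sn{\hat\be}\le P$ and, since $\hat\x^0=0$, also $V\le X+P$. By \eqref{eq:avg} and Lemma~\ref{lem:drift},
\[
\nm{\bu_0}\le\frac\beta T\nm{\bar y^0},\qquad
\nm{\bu_{r+1}}\le\beta\Big\lVert\frac1T\sum_{t<T}\bar y_{r,t}\Big\rVert,\qquad
\nm{\bar y_r}\le\Big\lVert\frac1T\sum_{t<T}\bar y_{r,t}\Big\rVert+p_r .
\]
Jensen's inequality therefore yields $\sn{\hat\bu}\le\beta G$ and $\sn{\bar y}\le G+P$.

Since $\beta\le0.1$, we have $e^\beta-1\le1.1\beta$. Applying Lemma~\ref{lem:gain} to \eqref{eq:opy} gives
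\begin{align*}
P&\le1.1\beta\big(G+P+(1+\kappa)X+\tau\beta G+\lambda\sqrt{\tau\zeta}\big)\\
&\le0.121\,G+0.11\,P+0.22\,X+1.1\,Z .
\end{align*}
Substituting \eqref{eq:opy} into \eqref{eq:opx} and applying Lemma~\ref{lem:gain} again gives
\begin{align*}
X&\le\beta(\tau+\kappa)X+\beta^2\tau^2G+\beta\tau P+(\beta\tau+\gamma L)\lambda\sqrt{\tau\zeta}\\
&\le0.2\,X+0.01\,G+0.1\,P+2Z .
\end{align*}
In both displays the second line uses $\gamma L\le\beta\le\beta\tau\le\beta\kappa\le0.1$. Adding them, we obtain $0.58(X+P)\le0.131\,G+3.1\,Z$, which implies the claim.
\end{proof}

For the next lemma, fix a round $r$. Let $z_0=\bar x_r$ and $z_{t+1}=z_t-\gamma\nabla f(z_t)$, and define
\[
G_r^2=\frac1T\sum_{t<T}\nm{\nabla f(z_t)}^2,\qquad D_r=L\nm{\hat\x_r}+\nm{\hat\y_r},\qquad Q_r=e^\beta(3D_r+\rho\beta G_r).
\]

\begin{lemma}[Comparison with Gradient Descent]\label{lem:compare}
If $1\le\beta\le T$, then
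\begin{align}
D_{r+1}&\le2\lambda Q_r,\label{eq:c1}\\
\frac1T\sum_{t<T}E^{rT+1+t}&\le4G_r^2+5Q_r^2,\label{eq:c2}\\
G_r^2&\le\frac{4L}\beta\big(f(\bar x_r)-f(\bar x_{r+1})\big)+18Q_r^2.\label{eq:c3}
\end{align}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $L\nm{z_t-z_s}\le\beta G_r$ for $0\le s,t\le T$. Let $\phi(z)=\nabla\f(\one\otimes z)-\one\otimes\nabla f(z)$, which is $\delta$-Lipschitz. For any stacked vector $\bv$,
\begin{multline*}
\y_r+\nabla\f(\bv)-\nabla\f(\x_r)-\one\otimes\nabla f(z_t)
=[\nabla\f(\bv)-\nabla\f(\one\otimes z_t)]+[\y_r-\one\otimes\nabla f(z_0)]\\
-[\nabla\f(\x_r)-\nabla\f(\one\otimes z_0)]+[\phi(z_t)-\phi(z_0)].
\end{multline*}
The second bracket has norm at most $D_r$ by \eqref{eq:avg}, and so does the third. The fourth has norm at most $\rho\beta G_r$. With $b=2D_r+\rho\beta G_r$, we conclude that
\begin{equation}\label{eq:track}
\nm{\y_r+\nabla\f(\bv)-\nabla\f(\x_r)-\one\otimes\nabla f(z_t)}\le L\nm{\bv-\one\otimes z_t}+b\qquad(0\le t\le T).
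\end{equation}
Let $d_t=L\nm{\x_{r,t}-\one\otimes z_t}$. Taking $\bv=\x_{r,t}$ gives $d_{t+1}\le d_t+\gamma L(d_t+b)$. Since $d_0\le D_r$,
\begin{equation}\label{eq:dt}
d_t+b\le e^\beta(D_r+b)=Q_r\qquad(0\le t\le T).
\end{equation}

Mixing gives $L\nm{\hat\x_{r+1}}\le\lambda d_T$ and $L\nm{\x_{r+1}-\one\otimes z_T}\le d_T$. By \eqref{eq:track} with $\bv=\x_{r+1}$ and $t=T$, we also have $\nm{\hat\y_{r+1}}\le\lambda(d_T+b)$. This proves \eqref{eq:c1}.

By \eqref{eq:avg} and \eqref{eq:dt}, both $\nabla f(\bar x_{r,t})$ and $\bar y_{r,t}$ lie within $Q_r$ of $\nabla f(z_t)$, and $L\nm{\hat\x_{r,t}}\le Q_r$. This proves \eqref{eq:c2}.

Since $\gamma L\le1$, gradient descent satisfies $L(f(z_T)-f(z_0))\le-\beta G_r^2/2$. Some $t<T$ has $\nm{\nabla f(z_t)}\le G_r$, so $\nm{\nabla f(z_T)}\le(1+\beta)G_r\le2\beta G_r$. Using smoothness at $z_T$ and $L\nm{\bar x_{r+1}-z_T}\le Q_r$, we get
\[
L\big(f(\bar x_{r+1})-f(\bar x_r)\big)\le-\frac\beta2G_r^2+2\beta G_rQ_r+\frac12Q_r^2\le-\frac\beta4G_r^2+\frac{9\beta}2Q_r^2 .
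\]
The last step uses $2G_rQ_r\le G_r^2/4+4Q_r^2$ and $\beta\ge1$. This is \eqref{eq:c3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to bound $\sum_{k=0}^{(N+1)T}E^k$ independently of $N$.

(a) Let $F^2=\frac1T\sum_{k=0}^{(N+1)T}\nm{\nabla f(\bar x^k)}^2$. Sum \eqref{eq:descent}, use $\gamma L\le0.1$, and add $V^2$ to both sides. Lemma~\ref{lem:cons} then gives
\[
F^2+0.9\,G^2+V^2\le\frac{2\Delta}{\gamma T}+2V^2\le\frac{2\Delta}{\gamma T}+\frac{G^2}4+144Z^2 .
\]
Hence $F^2+G^2+V^2\le4\Delta/(\gamma T)+225Z^2$, which is the first bound. The second follows from $TZ^2=\lambda^2(\beta\tau)^3\zeta/(\gamma L)\le10^{-3}\zeta/(\gamma L)$.

(b) Here $\rho\le e^{-4\beta}$ and $\beta\ge1$, so
\begin{equation}\label{eq:small}
\lambda\beta e^\beta\le\rho\beta e^\beta\le\beta e^{-3\beta}\le e^{-3}<\tfrac1{20}.
\end{equation}
By \eqref{eq:init} and $\gamma L\le1$, we have $L\nm{\hat\x_0}\le\lambda\sqrt\zeta$ and $\nm{\hat\y_0}\le\lambda(\sqrt\zeta+\nm{\y^0})$. Since $\nm{\y^0}^2\le\zeta+2L\Delta\le2\cB$, it follows that $D_0\le3.5\lambda\sqrt\cB$.

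Let $\mathcal G^2=\sum_{r\le N}G_r^2$ and $\mathcal Q^2=\sum_{r\le N}Q_r^2$. From \eqref{eq:c1} and \eqref{eq:small},
\[
Q_0\le0.525\sqrt{\cB/\beta}+G_0/20,\qquad Q_{r+1}\le0.3\,Q_r+G_{r+1}/20 .
\]
The triangle inequality gives $0.7\,\mathcal Q\le0.525\sqrt{\cB/\beta}+\mathcal G/20$, and therefore
\[
\mathcal Q^2\le\frac{9\cB}{8\beta}+\frac{\mathcal G^2}{98}.
\]
The point $\bar x_0$ is one gradient step from $x^0$, so $f(\bar x_0)\le f(x^0)$. Summing \eqref{eq:c3} thus gives $\mathcal G^2\le4\cB/\beta+18\mathcal Q^2$. Together these inequalities yield $\mathcal G^2\le30\cB/\beta$ and $\mathcal Q^2\le1.5\cB/\beta$. Finally, $E^0\le4L\Delta\le4T\cB/\beta$, so \eqref{eq:c2} gives
\[
\sum_{k=0}^{(N+1)T}E^k\le(4+120+7.5)\frac{T\cB}\beta\le\frac{132\,\cB}{\gamma L}.
\]

To obtain \eqref{eq:tuned}, note that $\gamma LK=\beta R$ when $K=RT$. If $\Lambda\ge4$, apply (b) with $\beta\ge S/4$ and $\kappa\ge1$. Otherwise apply (a) and use $S<4$.
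\end{proof}

\section{Analysis on Non-Convergence of Algorithm~\ref{alg}}\label{sec:lower}

Instability on a quadratic does not by itself prove Theorem~\ref{thm:lower}. The quadratic may be unbounded below, the prescribed initialization may miss the unstable direction, and the average may converge while the agents oscillate. Lemma~\ref{lem:realize} removes these obstacles. Lemmas~\ref{lem:network} and \ref{lem:saddle} supply the oscillations that it needs. We assume $\gamma L\le2$ until the proof of the theorem. In particular,
\begin{equation}\label{eq:growth}
(1+\gamma L/4)^T\ge e^{\beta/5}.
\end{equation}

\begin{definition}
A \emph{neutral mode} consists of symmetric matrices $H_1,\dots,H_n\in\real^{2\times2}$ with average $\bar H$, and a solution of \eqref{eq:round} with $\nabla\f(\x)$ replaced by $\mathbf H\x=\mathrm{col}\{H_ix_i\}$, such that:
\begin{itemize}
\item[(N1)] $\nm{H_i}\le L/4$, $\nm{H_i-\bar H}\le\delta/2$, and $\bar H$ is invertible;
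\item[(N2)] $\x_0$ and $\y_0$ lie in the range of $\W$, and $\y_0-\mathbf H\x_0$ has zero average;
\item[(N3)] each $\nm{[\x_{r,t}]_i}$ is independent of $r$, and some agent $j$ has $[\x_{0,t}]_j\ne0$ for all $0\le t<T$.
\end{itemize}
The solution need not satisfy \eqref{eq:init}. Its \emph{size} is the largest of $1/\gamma$, $\nm{\bar H^{-1}}$, $\nm{\y_0}$, $\nm{[\x_{0,t}]_i}$ and $1/\nm{[\x_{0,t}]_j}$, over all $i$ and $0\le t<T$.
\end{definition}

The size serves only to make the constant $c$ independent of the step size.

\begin{lemma}[Realization]\label{lem:realize}
If there is a neutral mode of size at most $M$, then some problem in $\real^3$ satisfying Assumption~\ref{as:f} has $\inf_k\nm{\nabla f(\bar x^k)}^2\ge c\,\cB>0$, where $c$ depends only on $M,W,L,\delta$.
\end{lemma}
\begin{proof}
Multiply the solution by a factor $s\in(0,1/M]$, to be fixed below. All its points $[\x_{r,t}]_i$ with $t<T$ then lie in the unit disc, and those of agent $j$ have norm at least $\ell=s/M$. Using the pseudoinverse, set $\mathbf a=\W^+\x_0$ and $\mathbf b=\W^+\y_0-\mathbf H\x_0$, with blocks $a_i$ and $b_i$. By (N2), and because $\W$ preserves averages,
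\[
\W\mathbf a=\x_0,\qquad\W(\mathbf H\x_0+\mathbf b)=\y_0,\qquad\bar b=0 .
\]

Let $\chi:\real^2\to[0,1]$ be smooth, equal to $1$ near the origin, and zero for $\nm x\ge1$. Let $\psi:\real\to[0,1]$ be smooth, equal to $1$ near $z=1$, and zero for $|z-1|\ge L/(4M)$. For $(x,z)\in\real^2\times\real$, define
\begin{align*}
f_i(x,z)={}&\tfrac12x\tran H_ix+b_i\tran x+\tfrac L4(\nm x-1)_+^2+\tfrac L8z^2\\
&-(a_i/\gamma+b_i)\tran x\,\chi(x)\psi(z)+\mathbf 1_{\{i=j\}}\,\nu\,\chi(x/\ell)\sin(\pi z/2).
\end{align*}
Choose first $s$ and then $\nu>0$ so small that each of the two terms in the second line has a $(\delta/16)$-Lipschitz gradient. These choices depend only on $M,W,L,\delta$.

The first line is coercive and has a $(3L/4)$-Lipschitz gradient, and the second line is bounded. So $f_i$ is bounded below, and it is $L$-smooth because $\delta/8\le L/4$. Moreover, $\nabla f_i-\nabla f$ has Lipschitz constant at most $\delta/2+\delta/4$. Thus Assumption~\ref{as:f} holds.

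Start Algorithm~\ref{alg} at $(x,z)=(0,1)$, where $\nabla f_i=(-a_i/\gamma,\,L/4)$. The first iteration moves the $x$-components to $\W\mathbf a=\x_0$ and every $z$-component to $1-\gamma L/4$. If $x$ is one of the points of agent $i$ in the mode and $z\le1-\gamma L/4$, then the second line of $f_i$ has zero gradient, and
\[
\nabla f_i(x,z)=(H_ix+b_i,\ Lz/4).
\]
By \eqref{eq:init}, the $x$-component of the tracker after the first iteration is therefore $\y_0$. The constants $b_i$ cancel in \eqref{eq:round}. By induction, the $x$-components follow the mode forever, and all agents have $z^k=(1-\gamma L/4)^k$.

For $k\ge1$, the gradient of $f$ at the average iterate $(x,z)$ is thus
\[
\Big(\bar Hx+\frac{\nu}{n\ell}\nabla\chi(x/\ell)\sin\frac{\pi z}2,\ \ \frac{Lz}4+\frac{\pi\nu}{2n}\chi(x/\ell)\cos\frac{\pi z}2\Big).
\]
This expression has no zero with $\nm x\le1$ and $0\le z\le1$. Indeed, its last entry is positive if $z>0$ or $(x,z)=(0,0)$. In the remaining case its first entry is $\bar Hx\ne0$. The set of such $(x,z)$ and of matrices with $\nm{\bar H}\le L/4$ and $\nm{\bar H^{-1}}\le M$ is compact. Hence the norm has a positive lower bound depending only on $M,W,L,\delta$. At $k=0$ the gradient has norm at least $L/4$, which also shows that $\cB>0$. Finally, $\Delta$ and $\zeta$ are bounded above in terms of the same data.
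\end{proof}

\begin{lemma}[Modes Caused by the Network]\label{lem:network}
Let $w$ be an eigenvalue of $W$ with $0<|w|<1$, and let $\sigma=1/|w|-1$. Suppose that either
\[
\text{(i)}\ \ \beta\ge10\ln\frac1{|w|},\qquad\text{or}\qquad
\text{(ii)}\ \ |1-w|\ge5\sigma\ \text{ and }\ \beta\ge\frac{64\sigma^2}{|1-w|}.
\]
Then there is a neutral mode whose size is bounded independently of $\gamma$.
\end{lemma}
\begin{proof}
Identify $\real^2$ with $\mathbb C$. Let $Wv=wv$, where $v\in\mathbb C^n$ has $v_j=1$ for some $j$. The average of $v$ is zero. Take $H_i=hI$ with $|h|\le L/4$, and put
\[
s_t=\gamma\sum_{l<t}(1-\gamma h)^l,\qquad u=hs_T=1-(1-\gamma h)^T<1 .
\]
The sequence $s_t$ is strictly increasing, and $\x_{r,t}=\x_r-s_t\y_r$. Substitution shows that
\begin{equation}\label{eq:mode}
\x_r=\omega^rv,\qquad\y_r=\omega^r\,\frac{w-\omega}{ws_T}\,v
\end{equation}
solves \eqref{eq:round} whenever $\omega$ is a root of
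\begin{equation}\label{eq:char}
(\omega-w)^2+w^2u(\omega-1)=0 .
\end{equation}

We first find $h$ for which some root has modulus at least one. In case (i), take $h=-L/4$. By \eqref{eq:growth}, the product of the roots has modulus $|w|^2(1-u)\ge|w|^2e^{\beta/5}\ge1$.

In case (ii), we have $\sigma\le2/5$, so $u_*=8\sigma^2/|1-w|$ satisfies $u_*\le8\sigma/5\le16/25$. At $h=L/4$ we have $u\ge1-e^{-\beta/4}\ge1-e^{-2u_*}\ge u_*$. Hence some $h\in(0,L/4]$ gives $u=u_*$. Write the roots as $w(1+\varphi_1)$ and $w(1+\varphi_2)$. Then
\[
\varphi_1+\varphi_2=-uw,\qquad D\triangleq(\varphi_1-\varphi_2)^2=u^2w^2+4u(1-w).
\]
Suppose both roots have modulus less than one. Then $\Re\varphi_1,\Re\varphi_2<\sigma$, so $|\Re(\varphi_1-\varphi_2)|\le2\sigma+u$. Since $\Re(1-w)>0$,
\[
16\sigma^2-u^2=2u|1-w|-u^2\le\frac{|D|+\Re D}2=\big(\Re(\varphi_1-\varphi_2)\big)^2\le8\sigma^2+2u^2 .
\]
This says $8\sigma^2\le3u^2$, which contradicts $u\le8\sigma/5$.

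At $h=0$ both roots equal $w$. By continuity, in either case there is $h\ne0$ with $|h|\le L/4$ for which \eqref{eq:char} has a root with $|\omega|=1$. For this root, \eqref{eq:mode} satisfies (N1), (N2) and the first part of (N3).

It remains to check that $[\x_{0,t}]_j=1-(s_t/s_T)(1-\omega/w)$ is nonzero for $0<t<T$. If it vanished, then $\omega/w=1-s_T/s_t<0$, so $\omega/w=-1/|w|$. Equation \eqref{eq:char} would give $u(1-\omega)=(1+1/|w|)^2>4$. Since $u$ is real, this forces $\omega=-1$ and $u>2$, which is impossible.

Finally, consider all triples $(\gamma,h,\omega)$ that solve \eqref{eq:char} with $|h|\le L/4$, $|\omega|=1$, and $\gamma\le2/L$ satisfying (i) or (ii). They form a compact set. We have shown that the size is finite on this set. It is also continuous there, hence bounded.
\end{proof}

Lemma~\ref{lem:network} gives nothing when $\lambda=0$. For very small $\lambda$ we use saddles whose axes differ slightly between agents.

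\begin{lemma}[Modes Caused by Heterogeneity]\label{lem:saddle}
There is an absolute constant $\theta_0\in(0,1/37]$ with the following property. If $0<\theta\le\min\{\theta_0,\delta/L\}$, $\lambda\le\theta^7$ and $\beta\ge15\ln(1/\theta)$, then there is a neutral mode whose size is bounded independently of $\gamma$.
\end{lemma}
\begin{proof}
All constants in $O(\cdot)$ are absolute, and $\theta_0$ is taken small relative to them. Give $\lfloor n/2\rfloor$ agents the value $\theta_i=\theta$, as many the value $\theta_i=-\theta$, and the remaining agent, if any, the value $\theta_i=0$. Let $c_i=(1-\theta_i^2)^{1/2}$ and
\[
U_i=\begin{bmatrix}-c_i&\theta_i\\ \theta_i&c_i\end{bmatrix},\qquad
\bar U=\bar c\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad H_i=hU_i\quad(0<h\le L/4).
\]
Each $U_i$ has eigenvalues $\pm1$, and $\nm{U_i-\bar U}\le2\theta$. At least two thirds of the $\theta_i$ are nonzero, so $\frac12\le\bar c\le1-\theta^2/3$. Thus (N1) holds.

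Put $a=(1+\gamma h)^T-1$, $b_t=1-(1-\gamma h)^t\in[0,1]$ and $b=b_T$. Bernoulli's inequality gives $b\le a$. By \eqref{eq:growth}, $a\ge\theta^{-3}-1\ge36\theta^{-2}$ at $h=L/4$. Let $h_1\le L/4$ be the value at which $a=36\theta^{-2}$, and consider only $h\le h_1$. In the variable $\bv=\y/h$, one round is the linear map
\begin{equation}\label{eq:map}
\x^+=\W(\x-\boldsymbol\Gamma\bv),\qquad\bv^+=\W\big(\bv+\mathbf U(\x^+-\x)\big),\qquad
\Gamma_i=\frac{a+b}2I-\frac{a-b}2U_i .
\end{equation}
Here $\boldsymbol\Gamma$ and $\mathbf U$ are block diagonal, and $\nm{\Gamma_i}\le36\theta^{-2}$. The map extends continuously to $h=0$.

The map preserves the subspace $\bar v=\frac1n\sum_iU_ix_i$. On this subspace we use the coordinates $\bar x$ and $\mathbf d=(\hat\x,\hat\bv)$, so that $\bar v=\bar U\bar x+O(\nm{\mathbf d})$. Then \eqref{eq:map} takes the form
\[
\bar x^+=A_{11}\bar x+A_{12}\mathbf d,\qquad\mathbf d^+=A_{21}\bar x+A_{22}\mathbf d .
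\]
We have $\nm{A_{12}}=O(\theta^{-2})$. Both components of $\mathbf d^+$ carry the factor $W-\frac1n\one\one\tran$, so $\nm{A_{21}}$ and $\nm{A_{22}}$ are $O(\lambda\theta^{-2})=O(\theta^5)$. Moreover, $A_{11}=I-\bar\Gamma\bar U=\mathrm{diag}(\mu_1,\mu_2)$, where
\[
\mu_1=1+\bar c\,\frac{a+b}2+\bar c^2\,\frac{a-b}2\ge1,\qquad
\mu_2=1-a\,\frac{\bar c(1-\bar c)}2-b\,\frac{\bar c(1+\bar c)}2 .
\]
At $h=0$ we have $\mu_2=1$, and at $h=h_1$ we have $\mu_2\le-2$. Consider the Schur complement
\[
\Sigma(h)=I+A_{11}-A_{12}(I+A_{22})^{-1}A_{21}=\mathrm{diag}(1+\mu_1,1+\mu_2)+O(\theta^3).
\]
Its determinant is positive at $0$ and negative at $h_1$. Choose $h\in(0,h_1)$ and a unit vector $\bar x$ with $\Sigma(h)\bar x=0$, and set $\mathbf d=-(I+A_{22})^{-1}A_{21}\bar x$. Then $(\bar x,\mathbf d)$ is an eigenvector of \eqref{eq:map} with eigenvalue $-1$. Take it as the state in round $0$. The solution changes sign in every round and lies in the invariant subspace. This gives (N2) and the first part of (N3).

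The first row of $\Sigma(h)\bar x=0$ shows that $\bar x=(0,1)\tran+O(\theta^3)$, after a choice of sign. Since $\nm{\mathbf d}=O(\theta^5)$ in the normalized norm, some agent $j$ has
\[
[\x_0]_j=(0,1)\tran+O(\theta^3),\qquad[\bv_0]_j=(0,\bar c)\tran+O(\theta^3).
\]
Let $p$ be a unit vector with $U_jp=p$ and second entry $p_2\ge\frac12$. For $0\le t<T$,
\[
p\tran[\x_{0,t}]_j=p\tran[\x_0]_j-b_t\,p\tran[\bv_0]_j=(1-b_t\bar c)p_2+O(\theta^3)\ge\theta^2/12 .
\]
This completes (N3).

The second row of $\Sigma(h)\bar x=0$ gives $\mu_2=-1+O(\theta^3)$. Since $\mu_2\ge1-a$, we get $a\ge1$, so $h\ge(\ln2)/(\gamma T)\ge L/(3T)$. Therefore $\nm{\bar H^{-1}}\le6T/L$. Also $1/\gamma\le LT$, $\nm{\y_0}=O(L)$ and $\nm{[\x_{0,t}]_i}=O(\sqrt n\,\theta^{-2})$. These bounds do not involve $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\gamma L>2$, take $f_i(x)=\frac L2\nm x^2$ for all $i$ and $x^0\ne0$. Algorithm~\ref{alg} is then gradient descent, and $\nm{\nabla f(\bar x^k)}^2\ge2\cB$ for all $k$.

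Now let $\gamma L\le2$, and take $C\ge256$. We claim that $S=\Lambda$. Otherwise $S=T<\Lambda$, so $\lambda<1/e$ and $\kappa\le(1+\lambda)/(1-\lambda)^2<4$. Then $\beta\ge CT/4$, which contradicts $\beta\le2T$. Hence $\beta\ge C\Lambda/\kappa$. By Lemma~\ref{lem:realize}, it suffices to show that Lemma~\ref{lem:network} or Lemma~\ref{lem:saddle} applies.

Suppose $\kappa>6$, and let $w$ attain the maximum in \eqref{eq:param}. Then $|w|>\frac12$, so $\sigma^2/|1-w|=1/(|w|^2\kappa)\le4/\kappa$. If $|1-w|\ge5\sigma$, condition (ii) of Lemma~\ref{lem:network} holds. If not, then
\[
\ln\frac1{|w|}\le\sigma<\frac{5\sigma^2}{|1-w|}\le\frac{20}\kappa,
\]
and condition (i) holds.

Suppose $\kappa\le6$, and let $\theta=\min\{\theta_0,\rho/2\}$. Then $\ln(1/\theta)\le\Lambda\ln(1/\theta_0)$. Taking $C\ge420\ln(1/\theta_0)$ ensures that $\beta\ge70\ln(1/\theta)$. If $\lambda\ge\theta^7$, condition (i) holds for an eigenvalue of modulus $\lambda$. If $\lambda<\theta^7$, then $\lambda\le\rho/2$, so $\delta/L\ge\theta$ and Lemma~\ref{lem:saddle} applies.
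\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound follows from \eqref{eq:tuned}. For the lower bound, suppose that $\gamma$ guarantees accuracy $\varepsilon$ within $R$ rounds.

Replacing $f_i(x)$ by $s^2f_i(x/s)$ and $x^0$ by $sx^0$ preserves $L$ and $\delta$. It multiplies $\cB$ and all squared gradient norms along the iterates by $s^2$. We may thus take $\cB=B$ in Theorem~\ref{thm:lower}. Since $\varepsilon<cB$, it follows that $\beta<CS/\kappa$.

Now let $f_i(x)=\frac h2\nm x^2$ for all $i$, with $h=\min\{L,1/(2\gamma RT)\}$, and choose $x^0$ with $L\Delta=B$. Then $\zeta=0$, and for $k<RT$,
\[
\nm{\nabla f(\bar x^k)}^2=2h\Delta(1-\gamma h)^{2k}\ge\frac{h\Delta}2=\min\Big\{\frac B2,\frac B{4\beta R}\Big\}.
\]
Since $\varepsilon<B/2$, we conclude that $R\ge B/(4\beta\varepsilon)\ge\kappa B/(4CS\varepsilon)$.
\end{proof}

\section{Results for Standard Topologies}\label{sec:examples}

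Table~\ref{tab} evaluates Corollary~\ref{cor} on the four kinds of graph simulated in \cite{lugt}, with the grid taken to be periodic. All edges have the listed weight, and the diagonal makes each row sum to one. In each case the eigenvalues are at least $-3/5$, so $\kappa=\Theta((1-\lambda)^{-1})$.

\begin{table}[h]
\centering
\caption{Communication rounds of LU-GT in units of $B/\varepsilon$.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Graph & Edge weight & $1-\lambda$ & Earlier bounds \cite{lugt,kgt} & Corollary~\ref{cor}\\
\midrule
Complete & $1/n$ & $1$ & $O(1)$ & $\Theta\big(\frac1T+\frac1{\ln(e+L/\delta)}\big)$\\
2D grid & $1/5$ & $\Theta(n^{-1})$ & $O(n^2)$ & $\Theta(n)$\\
Ring & $1/3$ & $\Theta(n^{-2})$ & $O(n^4)$ & $\Theta(n^2)$\\
Star & $1/n$ & $\Theta(n^{-1})$ & $O(n^2)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

On the three sparse graphs the order is independent of $T$ and $\delta$, and the best step size is proportional to $1/T$ up to constants. Only the complete graph benefits from local updates. These are worst-case statements, but they agree with the pattern in the experiments of \cite{lugt}.

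\section{Conclusions}

With its best constant step size, LU-GT needs $\Theta(\kappa B/(S\varepsilon))$ communication rounds on smooth non-convex problems, for each normal mixing matrix. The factor $\kappa$ depends on where the eigenvalues lie, and it is only linear in the inverse spectral gap for the usual undirected weights. The factor $S$ is the entire worst-case gain from local updates. It grows linearly with the period up to $\ln\frac1{\lambda+\delta/L}$ and then saturates. We have not optimized the absolute constants. Non-normal mixing matrices, varying step sizes and stochastic gradients are outside the scope of these results.

\end{document}
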